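# On the reach of velocity coupling needed for string stability with asymmetric positional coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string of linear agents with two integrators, constant spacing and nearest-neighbour control is known to be string unstable when its front and rear positional gains differ. We keep the positional coupling between nearest neighbours and determine how far the velocity coupling must reach to remove this restriction. Let $\delta>0$ be the front gain minus the rear gain. Let identical agents use the velocities of their predecessors, with nonnegative weights whose sum beyond distance $k$ is asymptotic to $a/\sqrt k$. If $\delta>\pi a^2/2$, the worst gain from a single disturbance to a position grows at least exponentially with the number $N$ of agents. If $\delta<\pi a^2/2$, enough predecessor damping bounds this gain uniformly for all long strings of double integrators, which symmetric positional coupling never does. We also prove a lower bound for stable velocity links of any direction, sign and dynamics. For double integrators with links of length at most $r$ and a fixed, sufficiently large total gain per agent, the bound has the right order: for large $N$ and $r$, the least amplification is $\exp\Theta(N/r^2)$ up to constant factors.

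## I. Introduction

A formation can be stable at every size and still respond to a disturbance more violently with each added agent. This effect is called string instability. Its standard test case is a platoon with constant spacing, in which every vehicle needs two integrators to follow a cruising leader without error.

Such a platoon amplifies disturbances exponentially when each vehicle observes only its predecessor [2]. The same happens under bidirectional control when the rear controller is a fraction of the front one [3], [4]. Studies of unequal asymmetries [5], [6] traced the difficulty to the position feedback and found that asymmetric velocity feedback can be useful. Martinec, Herman and Šebek [1] treated general nearest-neighbour controllers and proved that unequal positional gains force one of the two travelling waves to grow. The positive result of [7] for asymmetric coupling covers only disturbances near the front.

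Less is known about longer links. A broadcast of the leader's velocity is a classical remedy [10], and its sensitivity to delay is studied in [11]. Farnam and Sarlette [8] prove an impossibility result for homogeneous discrete-time controllers of fixed range under simultaneous disturbances. They also point out that gains growing with $N$ can restore string stability in continuous time. Middleton and Braslavsky [9] give the lower bound closest to ours. It covers heterogeneous strings and depends on the communication range, but it needs a hypothesis on the closed-loop settling response. The criterion of [12], which two predecessors can meet, bounds one coefficient of the recursion rather than the transfer functions of the formation.

The separation of position from velocity in [1] raises two questions. Can velocity links of bounded total gain make up for asymmetric positional coupling? If so, how long must they be? We keep common nearest-neighbour positional gains, with difference $\delta>0$, and obtain three answers.

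1. For identical agents with nonnegative look-ahead weights, the critical decay of the weights is $\sqrt{\delta/(2\pi)}\,k^{-3/2}$. Both the exponent and the constant are sharp (Theorem 1 and Corollary 1).
2. For any network of stable velocity links, the amplification has a lower bound in terms of open-loop link gains alone (Theorem 2). It implies that delays proportional to link length bring back exponential growth for all summable weights.
3. For double integrators with a fixed, sufficiently large total gain per agent, a range of order $\sqrt N$ is necessary and sufficient for bounded amplification (Theorem 3 and Corollary 3).

The upper bounds extend the wave description of [1] by a Wiener–Hopf factorization. They compare the formation with a product of two first-order consensus systems, the structure behind the serial consensus of Hansson and Tegling [13]. The general lower bound compares the determinants of the string and of a ring. Rings were used to study platoons in [5], and the sensitivity of Toeplitz matrices to a corner entry is well known [14]. Our comparison does not require the velocity links to have Toeplitz structure.

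## II. Mathematical preliminaries

Agent $0$ is the leader. The positions of the followers $n=1,\dots,N$, measured from their nominal offsets, obey

$$
X_n=M_{\rm f}(X_{n-1}-X_n+\Delta_n)+M_{\rm r}(X_{n+1}-X_n)+\frac1s\sum_{m=0}^N V_{nm}(X_m-X_n), \tag{1}
$$

where $\Delta_n$ is a disturbance and $X_{N+1}:=X_N$. Without the last sum, this is the model of [1]. We call $V_{nm}(s)$ a *velocity link* of *length* $|n-m|$ and *gain* $\|V_{nm}\|_\infty$. ORHP and CRHP denote the open and closed right half planes.

**Assumption 1.** We have $M_{\rm f}=K_{\rm f}/s^2$ and $M_{\rm r}=K_{\rm r}/s^2$, where

$$
K_{\rm f}=k_{\rm f}+sV_{\rm f}(s),\qquad K_{\rm r}=k_{\rm r}+sV_{\rm r}(s),\qquad k_{\rm f}>0,\quad k_{\rm r}\ge0 .
$$

The functions $V_{\rm f},V_{\rm r},V_{nm}$ are *stable*, that is, analytic in the ORHP and bounded and continuous in the CRHP.

This covers strictly proper rational loops with two integrators and no other CRHP poles. Delays and right-half-plane zeros are allowed. The *positional asymmetry* is $\delta=k_{\rm f}-k_{\rm r}$.

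**Definition 1.** The *amplification* $\Gamma_N$ is the largest $\mathcal H_\infty$ norm of a transfer function from one of $X_0,\Delta_1,\dots,\Delta_N$ to one of $X_1,\dots,X_N$. It is infinite if one of these functions is unstable. The formation is *string stable* if $\Gamma_N$ is bounded uniformly over all sufficiently large $N$.

This is the large-$N$ form of [1, Definition 5], with the leader added as an input. Our lower bounds use only the inputs $\Delta_m$.

Multiplying (1) by $s^2$ and setting $X_0=0$ gives $A(s)X=K_{\rm f}\Delta$, with an $N\times N$ matrix $A$. If $\Gamma_N<\infty$, then $A$ is invertible at each point of the ORHP where $K_{\rm f}\neq0$, and

$$
|(A^{-1})_{nm}|\le \Gamma_N/|K_{\rm f}|. \tag{2}
$$

**Lemma 1.** *For any velocity links, $\Gamma_N\ge\sum_{i=0}^{N-1}(k_{\rm r}/k_{\rm f})^i\ge1$.*

*Proof.* Take $s=0$ and $\Delta=e_N$, and put $E_n=X_n-X_{n-1}$. The equations become $E_N=1$ and $k_{\rm f}E_n=k_{\rm r}E_{n+1}$. They have a unique solution, and $X_N=\sum E_n$ is the stated sum. ∎

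Symmetric coupling therefore gives $\Gamma_N\ge N$, and $\delta<0$ gives exponential growth. **From now on we assume $\delta>0$**, the only case in which string stability is possible. The letters $c,C$ denote positive constants that do not depend on $N$ or $s$.

## III. Waves in a string with look-ahead velocity coupling

### A. The symbol of the string

**Definition 2.** Let $v_1,v_2,\dots$ be nonnegative and summable, put $w_k=\sum_{i\ge k}v_i$, and let $p(s)$ be stable with $p(0)=1$. The *look-ahead string* has

$$
V_{nm}=p\,v_{n-m}\quad(1\le m<n),\qquad V_{n0}=p\,w_n,
$$

and no other links.

Thus each agent gives the weight $v_k$ to its $k$th predecessor, and the leader stands in for predecessors that do not exist. The total weight per agent is $w_1$. Define

$$
\psi(z)=\sum_{k\ge1}v_k(1-z^k)=(1-z)\Psi(z),\qquad \Psi(z)=\sum_{k\ge1}w_kz^{k-1},
$$

$$
F(s,z)=s^2+K_{\rm f}(1-z)+K_{\rm r}(1-z^{-1})+sp\,\psi(z)=\sum_{k\ge-1}f_k(s)z^k ,
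$$

$$
\phi(z)=F(0,z)=(1-z)(k_{\rm f}-k_{\rm r}/z).
$$

Equation (1) becomes

$$
\sum_{m=1}^{n+1}f_{n-m}X_m=D_n\quad(1\le n\le N),\qquad X_{N+1}=X_N. \tag{3}
$$

The forcing $D(z)=\sum_{n\ge1}D_nz^n$ equals $K_{\rm f}z^l$ for a unit input $\Delta_l$, and $K_{\rm f}z+spz\Psi$ for a unit input $X_0$.

When all $v_k$ vanish, the zeros of $zF$ are $1/G_+$ and $G_-$, where $G_\pm$ are the wave transfer functions of [1]. Longer links create further forward waves. We count zeros with the following observation.

**(Z)** If $F\ne0$ on a circle $|z|=R\le1$ for all nonzero $s$ in the CRHP, then $zF$ has exactly one zero inside that circle for each such $s$.

Indeed, the winding number of $F$ on the circle does not depend on $s$, and it is zero for large $s$.

### B. From the waves to the finite string

**Lemma 2.** *Let $0<\rho<R\le1$. Suppose that for every $s$ in the ORHP:*

*(a) $zF$ has exactly one zero $g$ in $|z|\le R$, counted with multiplicity, and $|g|\le\rho$;*

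*(b) the $n$th Laurent coefficients of $1/F$ and $s\Psi/F$ in $\rho<|z|<R$ have modulus at most $C_0R^{-n}$, for all integers $n$.*

*Then, for $N\ge N_0$, the matrix $A$ is invertible in the CRHP and $\Gamma_N\le CR^{-N}$. The constants $N_0,C$ depend only on $C_0$, a lower bound for $R-\rho$, and upper bounds for $k_{\rm f},w_1$ and the norms of $V_{\rm f},V_{\rm r},p$. If $M_{\rm r}=0$, one can take $N_0=1$.*

*Proof.* In the maximum row-sum norm, $A=s^2I+O(1+|s|)$. Each $D_n$ is $O(1+|s|)$. This settles large $|s|$, so let $|s|$ be bounded.

Write $F=(1-g/z)H(z)$. The function $H$ is analytic and has no zeros in $|z|<R$, and the maximum principle gives $|H(g)|\le C$. By (b), the Taylor coefficients of $1/H=(1-g/z)/F$ satisfy $|q_n|\le2C_0R^{-n}$. Put

$$
u_n=\sum_{m=1}^n q_{n-m}\,g^{N+1-m},\qquad 1\le n\le N+1 .
$$

Then $|u_n|\le 2C_0\sum_{i\ge0}(\rho/R)^i\le C$. Convolution of $u$ with the coefficients of $H$ gives the sequence $g^{N+1-n}$, which the factor $1-g/z$ annihilates. Hence $u$ solves the $N$ convolution equations in (3) with $D=0$. Moreover,

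$$
u_{N+1}-u_N=\frac{1-g}{H(g)}+O\big((\rho/R)^N\big).
$$

This has modulus at least $c$ for $N\ge N_0$. If $M_{\rm r}=0$, then $g=0$ and the error term is absent.

Now let $D(z)$ be $z^l$ or $sz\Psi(z)$. The function

$$
\tilde X(z)=\frac{D(z)-D(g)}{F}=\frac{z\,(D(z)-D(g))}{(z-g)H(z)}
$$

is analytic in $|z|<R$ and vanishes at $0$. Its coefficients solve the convolution equations with forcing $D$, and $|\tilde X_n|\le CR^{-n}$ by (b). Therefore

$$
X_n=\tilde X_n-\frac{\tilde X_{N+1}-\tilde X_N}{u_{N+1}-u_N}\,u_n
$$

solves all of (3), and $|X_n|\le CR^{-N}$. Taking $l=1,\dots,N$ shows that $A$ is invertible. The bound on $A^{-1}$ extends to the imaginary axis by continuity. Each input of Definition 1 is a combination of these forcings with bounded coefficients. ∎

## IV. The admissible positional asymmetry

### A. The threshold

**Theorem 1.** *Consider a look-ahead string with $a=\limsup_{k\to\infty}\sqrt k\,w_k<\infty$.*

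*(i) If $\delta>\pi a^2/2$, then $\Gamma_N\ge c\,e^{cN}$.*

*(ii) Suppose that $\sqrt k\,w_k\to a$, that $0<\delta<\pi a^2/2$, and that*

$$
F(s,z)\neq0\quad\text{for }\operatorname{Re}s\ge0,\ |z|=1,\ (s,z)\ne(0,1). \tag{4}
$$

*Then the formation is string stable. If $M_{\rm r}=0$, the bound on $\Gamma_N$ holds for every $N$.*

*Proof.* Since $w_k\le C/\sqrt k$, for $|z|\le1$ we have

$$
|\psi(z)|\le\sum_k v_k\min(2,k|1-z|)\le C|1-z|^{1/2}. \tag{5}
$$

We will also use the classical integrals $\int_0^\infty(1-\cos x)x^{-3/2}dx=\int_0^\infty x^{-3/2}\sin x\,dx=\sqrt{2\pi}$.

*Part (i).* Let $\lambda(\theta)$ be the sum of the real and imaginary parts of $\psi(e^{-j\theta})$. For $0<\nu<1/2$, Fubini's theorem gives

$$
\int_0^\infty\frac{\lambda(\theta)}{\theta^{1+\nu}}\,d\theta
=I_\nu\sum_k v_kk^\nu
=\nu I_\nu\int_0^\infty x^{\nu-1}w_{\lceil x\rceil}\,dx,
$$

where $I_\nu=\int_0^\infty(1-\cos x+\sin x)x^{-1-\nu}dx$. Multiply by $1/2-\nu$ and let $\nu\uparrow1/2$. As $I_\nu\to2\sqrt{2\pi}$, we obtain

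$$
\liminf_{\theta\downarrow0}\lambda(\theta)/\sqrt\theta\le\sqrt{2\pi}\,a<2\sqrt\delta .
$$

By (5) and the continuity of $\psi$, there are $\theta_i\downarrow0$ and points $z_i$ in the open unit disc such that

$$
\frac{1-z_i}{\theta_i}\to j,\qquad \frac{\psi(z_i)}{\sqrt{\theta_i}}\to\psi_*,\qquad \operatorname{Re}\psi_*+\operatorname{Im}\psi_*<2\sqrt\delta .
$$

Then $F(\sqrt{\theta_i}\,\sigma,z_i)/\theta_i\to\sigma^2+\psi_*\sigma+j\delta$, locally uniformly in the ORHP.

This quadratic has a root in the ORHP. Otherwise, write its roots as $-\xi_1,-\xi_2$ with $\operatorname{Re}\xi_{1,2}\ge0$. Since $\xi_1\xi_2=j\delta$, both numbers lie in the closed first quadrant. This gives the contradiction

$$
\operatorname{Re}\psi_*+\operatorname{Im}\psi_*\ge|\xi_1|+|\xi_2|\ge2\sqrt\delta .
$$

By Hurwitz's theorem, for large $i$ there are $s_i\to0$ in the ORHP with $F(s_i,z_i)=0$. The same theorem shows that $zF(s_i,z)$ has another zero $g_i\to k_{\rm r}/k_{\rm f}$. Fix $i$ so large that $|g_i|<|z_i|<1$ and $K_{\rm f}(s_i)\ne0$.

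Put $y_n=z_i^n-g_i^n$, so that $y_0=0$ and $y_1\neq0$. For each $m\ge1$ we have $\sum_{n\ge m-1}y_nf_{n-m}(s_i)=0$. With $y=(y_1,\dots,y_N)^{\mathsf T}$, every entry of $y^{\mathsf T}A(s_i)$ is therefore $O(|z_i|^N)$. If $\Gamma_N$ is finite, (2) yields

$$
|y_1|=|y^{\mathsf T}A\,A^{-1}e_1|\le CN|z_i|^N\,\Gamma_N ,
$$

which proves (i).

*Part (ii).* For $\theta>0$, the quantity $\psi(e^{-j\theta})/\sqrt\theta$ is the integral of $1-e^{-jx}$ against the measure with mass $v_k/\sqrt\theta$ at $k\theta$. The mass of $[x,\infty)$ is at most $C/\sqrt x$ and tends to $a/\sqrt x$ as $\theta\to0$. The first property makes the contributions of small and large $x$ uniformly small. The integral thus tends to $\frac a2\int_0^\infty(1-e^{-jx})x^{-3/2}dx=a\sqrt{\pi j}$. Negative $\theta$ follows by conjugation. Near $(s,\theta)=(0,0)$ we get

$$
F(s,e^{-j\theta})=\big(s+\alpha_1\sqrt{j\theta}\big)\big(s+\alpha_2\sqrt{j\theta}\big)+o(|s|^2+|\theta|),
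$$

where $\alpha_1+\alpha_2=a\sqrt\pi$ and $\alpha_1\alpha_2=\delta$.

The inequality $\delta<\pi a^2/2$ means that $|\arg\alpha_{1,2}|<\pi/4$. Hence $\alpha_{1,2}\sqrt{j\theta}$ have positive real parts for $\theta\ne0$. By homogeneity, the product has modulus at least $c(|s|^2+|\theta|)$ in the CRHP. Using (4) on compact sets away from the origin, and $F=s^2+O(|s|)$ for large $s$, we conclude that

$$
|F(s,e^{-j\theta})|\ge c\,(|s|^2+|\theta|)\qquad(\operatorname{Re}s\ge0,\ |\theta|\le\pi). \tag{6}
$$

We now check Lemma 2 with $R=1$. By (Z), there is a single zero $g(s)$ in the unit disc, and it is continuous for nonzero $s$ in the CRHP. It tends to $0$ as $s\to\infty$, and to $k_{\rm r}/k_{\rm f}$ as $s\to0$ by Hurwitz's theorem. Thus $\sup|g|<1$, which is (a).

For (b), compare $F$ with $\tilde F=|s|^2+\delta(1-z)$. The coefficients of $1/\tilde F$ lie in $[0,1/\delta]$, and $\tilde F$ also satisfies (6). On the unit circle, (5) and (6) give

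$$
\Big|\frac1F-\frac1{\tilde F}\Big|\le C\,\frac{|s|^2+|s||\theta|^{1/2}+\theta^2}{(|s|^2+|\theta|)^2},
\qquad
\Big|\frac{s\Psi}F\Big|\le C\,\frac{|s||\theta|^{-1/2}}{|s|^2+|\theta|}.
$$

The term with $\theta^2$ is bounded. The other terms have integrals bounded independently of $s$, as the substitution $\theta=|s|^2x$ shows. By (5) and dominated convergence, the Laurent coefficients can be computed on the unit circle. This proves (b). ∎

Condition (4) places no further restriction on the ratio $\delta/a^2$.

**Corollary 1.** *Let the plant be $p(s)/s^2$, where $p$ is a stable rational function times a delay and $p(0)=1$. Take any $k_{\rm f}>k_{\rm r}\ge0$ and any nonnegative weights with $\sqrt k\,w_k\to a$ and $\delta<\pi a^2/2$. For every sufficiently large $d$, and then every sufficiently small $\varepsilon>0$, the look-ahead string with*

$$
K_{\rm f}=p\,(\varepsilon^2k_{\rm f}+\varepsilon ds),\qquad K_{\rm r}=p\,\varepsilon^2k_{\rm r},\qquad\text{weights }\varepsilon v_k
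$$

*is string stable. If $p=1$, one can take $\varepsilon=1$.*

The scaling by $\varepsilon$ changes neither $k_{\rm r}/k_{\rm f}$ nor $\delta/a^2$. The constant $\pi/2$ is therefore sharp for each of these plants.

*Proof.* First let $p=1$ and $\varepsilon=1$. Then $F=s^2+s\psi_d+\phi$, where $\psi_d=\psi+d(1-z)$. By the Routh–Hurwitz criterion for complex quadratics, both roots in $s$ have negative real parts exactly when

$$
\operatorname{Re}\psi_d>0,\qquad \operatorname{Re}\psi_d\cdot\operatorname{Re}(\psi_d\bar\phi)>(\operatorname{Im}\phi)^2. \tag{7}
$$

Take $z=e^{-j\theta}$ and $d=0$. As $\theta\to0$, the two sides of the second inequality are asymptotic to $\frac\pi2a^2\delta\theta^2$ and $\delta^2\theta^2$, and both factors on the left are positive. So (7) holds for $0<|\theta|<\theta_0$. The parameter $d$ adds $d(1-\cos\theta)$ to the first factor and $d|1-z|^2(k_{\rm f}-k_{\rm r}\cos\theta)$ to the second. For large $d$, (7) thus holds for all $z\ne1$ on the unit circle. Since $F(s,1)=s^2$, we obtain (4), and hence (6).

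For general $p$, the symbol $F_\varepsilon$ of the scaled string satisfies

$$
\varepsilon^{-2}F_\varepsilon(\varepsilon s,z)=F(s,z)+(p(\varepsilon s)-1)(s\psi_d+\phi).
$$

As $|p(s)-1|\le C|s|$, the last term is at most $C\varepsilon(|s|^2+|\theta|)$ in modulus. By (6), $F_\varepsilon$ satisfies (4) for small $\varepsilon$, and Theorem 1(ii) applies. ∎

### B. An explicit example

Let $V_{\rm f}=V_{\rm r}=0$, $p=1$, $\beta>0$ and

$$
v_k=\frac{\beta}{(2k-1)4^k}\binom{2k}{k},\qquad\text{so that}\qquad\psi=\beta\sqrt{1-z},\quad a=\beta/\sqrt\pi .
$$

This string is string stable if $0<\delta<\beta^2/2$, and it amplifies at least exponentially if $\delta>\beta^2/2$.

Only (4) needs checking. For $k_{\rm r}=0$ we have $F=(s+\alpha_1\sqrt{1-z})(s+\alpha_2\sqrt{1-z})$, and $|\arg\sqrt{1-z}|<\pi/4$ gives (4). For real $\alpha_{1,2}$, this is a serial consensus [13] built on the square root of the directed path Laplacian. Increasing $k_{\rm r}$ at fixed $\delta$ adds $k_{\rm r}|1-z|^2$ to $\phi$ on the unit circle, which preserves (7).

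## V. Arbitrary velocity networks

We now allow any links in (1), and they may depend on $N$. A link $V_{nm}$ *crosses the gap* $i$ if $\min(n,m)<i\le\max(n,m)$.

**Definition 3.** For an integer $\ell\ge1$, call a link *short* if its length is at most $\ell$, and *long* otherwise. Let $B_1$ be $\|V_{\rm f}\|_\infty+\|V_{\rm r}\|_\infty$ plus the largest total gain of the short links crossing one gap. Let $B_2$ be the largest total gain of the long links that have a given follower as one of their ends. The *load* is $B(\ell)=B_1+\ell B_2$.

**Theorem 2.** *There is an absolute constant $\epsilon>0$ with the following property. If $\delta>0$ and*

$$
\max\{B(\ell)^2,\ k_{\rm f}\}\le\epsilon^2\delta\ell, \tag{8}
$$

*then*

$$
\Gamma_N\ge\frac1{10}\exp\frac N{12\ell}.
$$

*The same holds if all gains in $B(\ell)$ are replaced by suprema over $\operatorname{Re}s\ge\frac15\sqrt{\delta/\ell}$.*

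*Proof.* By Lemma 1 we may assume $N\ge10\ell$. We may also assume $\Gamma_N<\infty$. We require $\epsilon\le10^{-3}$ and impose one more condition on it in Step 3. Write $\|\cdot\|$ for the maximum column-sum norm and $|Z|_\Sigma$ for the sum of the moduli of all entries of $Z$.

*Step 1: a factorization.* Let $S$ be the shift matrix, $Se_n=e_{n+1}$ and $Se_N=0$, and put $\nabla=I-S$. When $X_0=0$, the difference $X_n-X_m$ is, up to sign, the sum of $(\nabla X)_i$ over the gaps crossed. Hence

$$
A=s^2I+k_{\rm f}\nabla+k_{\rm r}(S^{\mathsf T}S-S^{\mathsf T})+sW_1\nabla+sW_2,
$$

where $W_1,W_2$ are analytic, $\|W_1\|\le B_1$ and $\|W_2\|\le B_2$.

Let $\Omega=\{\sigma:|\sigma|<1,\ \operatorname{Re}\sigma>1/5\}$. For $\sigma\in\Omega$, put $s=\sigma\sqrt{\delta/\ell}$ and $\zeta=s^2/\delta=\sigma^2/\ell$. Condition (8) gives

$$
|s|B(\ell)\le\epsilon\delta,\qquad k_{\rm r}|\zeta|\le\epsilon^2\delta,\qquad 1/\ell\le\epsilon^2,\qquad |K_{\rm f}|\ge k_{\rm f}/2 .
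$$

Define $Q=k_{\rm f}I-\frac{k_{\rm r}}{1+\zeta}S^{\mathsf T}+sW_1$. Since $\|Q-k_{\rm f}I\|\le k_{\rm r}+\delta/2$, we have $\|Q\|\le2k_{\rm f}$ and $\|Q^{-1}\|\le2/\delta$. Direct multiplication gives

$$
A-Q(\nabla+\zeta I)=sW_2-s\zeta W_1-\frac{k_{\rm r}\zeta^2}{1+\zeta}S^{\mathsf T}S-k_{\rm r}\zeta\,e_Ne_N^{\mathsf T}.
$$

Consequently $L:=Q^{-1}A=\nabla+\zeta I+Y$, where

$$
Y=Y_1+y\,e_N^{\mathsf T},\qquad\|Y_1\|\le3\epsilon/\ell,\qquad\|y\|_1\le\epsilon,\qquad |Y|_\Sigma\le4\epsilon N/\ell .
$$

*Step 2: two determinant estimates.* For every matrix $Z$,

$$
|\det(\nabla+Z)|\le\prod_n(1+\|Ze_n\|_1)\le e^{|Z|_\Sigma}. \tag{9}
$$

To see this, write the $n$th column as $\nabla e_n+\sum_mZ_{mn}e_m$ and expand multilinearly. Each resulting matrix has at most one $+1$ and at most one $-1$ in every column, and zeros elsewhere. It is a submatrix of the incidence matrix of a directed graph, so its determinant is $0$ or $\pm1$.

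Next, suppose that $\|T^{-1}\|\le10\ell$ and that the entries of $T^{-1}$ have modulus at most $2$. Then $\|YT^{-1}\|\le32\epsilon\le1/2$, and for $i\ge1$,

$$
\big|\operatorname{tr}(YT^{-1})^i\big|=\big|\operatorname{tr}\big(T^{-1}(YT^{-1})^{i-1}Y\big)\big|\le2\cdot2^{1-i}|Y|_\Sigma .
$$

Summing the logarithmic series, we obtain

$$
\Big|\log\frac{\det(T+Y)}{\det T}\Big|\le16\,\epsilon N/\ell . \tag{10}
$$

*Step 3: the determinant of the string.* The matrix $L$ is invertible on the convex set $\Omega$, because $\Gamma_N<\infty$ and $K_{\rm f}\neq0$. So

$$
h(\sigma)=\frac\ell N\log\det L
$$

has an analytic branch there. By (9), $\operatorname{Re}h\le2$.

For real $\sigma\in[1/2,3/4]$, take $T=\nabla+\zeta I$. Its inverse $\sum_{i\ge0}(1+\zeta)^{-i-1}S^i$ has norm at most $4\ell$ and entries at most $1$, and $\det T=(1+\zeta)^N$. By (10), the branch can be chosen so that

$$
|h(\sigma)-\sigma^2|\le17\epsilon\qquad\text{on }[1/2,3/4].
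$$

Analytic functions on $\Omega$ with $\operatorname{Re}h\le2$ and $|h(1/2)|\le1$ form a locally bounded family. By Montel's theorem and the identity theorem, a sequence of them that converges to $\sigma^2$ on the segment converges to $\sigma^2$ throughout $\Omega$. Let $\sigma_0=\frac12e^{j\pi/3}\in\Omega$, for which $\operatorname{Re}\sigma_0^2=-1/8$. We can therefore fix an absolute $\epsilon$ so small that necessarily $\operatorname{Re}h(\sigma_0)\le-1/10$. That is,

$$
|\det L(\sigma_0)|\le e^{-N/(10\ell)}. \tag{11}
$$

*Step 4: the determinant of the ring.* At $\sigma_0$ we have $|1+\zeta|\le1-1/(10\ell)$. Let $S_\circ=S+e_1e_N^{\mathsf T}$ be the cyclic shift and take $T=(1+\zeta)I-S_\circ$. Then

$$
T^{-1}=-\sum_{i\ge0}(1+\zeta)^iS_\circ^{-i-1}
$$

has norm at most $10\ell$ and entries at most $(1-|1+\zeta|^N)^{-1}\le2$ in modulus. Also $|\det T|=|(1+\zeta)^N-1|\ge1/2$. Since $T+Y=L-e_1e_N^{\mathsf T}$, (10) and (11) give

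$$
\big|1-(L^{-1})_{N1}\big|=\frac{|\det(T+Y)|}{|\det L|}\ge\frac12\,e^{N/(12\ell)} .
$$

Finally, $L^{-1}=A^{-1}Q$, so (2) gives $|(L^{-1})_{N1}|\le4\Gamma_N$. The left-hand side above is thus at most $1+4\Gamma_N\le5\Gamma_N$. The link gains were used only at points with $\operatorname{Re}s>\frac15\sqrt{\delta/\ell}$, which proves the last assertion. ∎

**Corollary 2.** *Fix $M_{\rm f},M_{\rm r}$ with $\delta>0$.*

*(i) If all links have length at most $r$ and $\sum_m\|V_{nm}\|_\infty\le b$ for every $n$, then $\Gamma_N\ge\frac1{10}e^{cN/r^2}$, where $c$ depends only on $M_{\rm f},M_{\rm r},b$.*

*(ii) Suppose that $\|V_{nm}\|_\infty\le v_{|n-m|}$ for $m\ge1$ and $\|V_{n0}\|_\infty\le w_n$, for a fixed summable sequence $v_k$ with tails $w_k$. If $\limsup\sqrt k\,w_k<\epsilon\sqrt\delta/10$, then $\Gamma_N\ge\frac1{10}e^{cN}$.*

*(iii) The tail condition in (ii) can be dropped if, for some fixed $\tau>0$, each link of length $k$ contains a delay of at least $\tau k$.*

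*Proof.* (i) The links crossing a gap belong to at most $2r$ followers. So $B(\ell)\le C+2rb$ for $\ell\ge r$, and (8) holds with $\ell$ a large multiple of $r^2$.

(ii) At most $2k$ links of length $k$ between followers cross a gap, and $B_2\le4w_{\ell+1}$. Thus

$$
B(\ell)\le C+\sum_{k\le\ell}(2kv_k+w_k)+4\ell w_{\ell+1}\le C+5\sum_{k\le\ell}w_k ,
$$

and (8) holds for a large fixed $\ell$.

(iii) On the half plane in Theorem 2, the delay contributes a factor at most $e^{-ck/\sqrt\ell}$. The load is then at most

$$
C+\sum_k(2kv_k+w_k)e^{-ck/\sqrt\ell}+4\ell w_1e^{-c\sqrt\ell}=o(\sqrt\ell).
$$

Here we used dominated convergence for the terms with $v_k$, and $w_k\to0$ for those with $w_k$. Again (8) holds for a large fixed $\ell$. ∎

## VI. Velocity links of limited range

Static triangular weights attain the order of the bound in Corollary 2(i).

**Theorem 3.** *Let $V_{\rm f}=V_{\rm r}=0$, $p=1$ and $k_{\rm f}>k_{\rm r}\ge0$. For every sufficiently large $b$ there are $r_0,N_0,C$ such that the look-ahead string with*

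$$
v_k=b\,\frac{2(r+1-k)}{r(r+1)}\quad(1\le k\le r),\qquad v_k=0\quad(k>r)
$$

*is stable and has $\Gamma_N\le Ce^{2N/r^2}$ for all $r\ge r_0$ and $N\ge N_0$.*

*Proof.* Rescaling time does not change $\Gamma_N$. We may therefore normalize the total weight to one and take

$$
F=s^2+s\psi+\varepsilon\phi,\qquad\varepsilon=b^{-2},
$$

where $\phi$ is formed from the original positional gains. We apply Lemma 2 with $R=1-r^{-2}$. Put

$$
z=Re^{-j\theta},\qquad t=|1-z|\asymp r^{-2}+|\theta|,\qquad\mu=\min(1,rt).
$$

The symbols $\lesssim,\gtrsim,\asymp$ hide constants independent of $r,s,\theta$. These constants may depend on $\varepsilon$ only from Step 3 on. Integrals are over $|\theta|\le\pi$, $r$ is large, and $s$ lies in the CRHP.

*Step 1: the weights.* We use the elementary bound $\sum_{k\le n}\sin^2(k\theta/2)\gtrsim n\min(1,n|\theta|)^2$. Since $v_k\ge1/r$ for $k\le r/2$,

$$
\operatorname{Re}\psi=\sum v_k(1-R^k)+\sum v_kR^k(1-\cos k\theta)\gtrsim r^{-1}+\mu^2 . \tag{12}
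$$

Fejér's identity gives

$$
\operatorname{Re}\Psi(e^{-j\theta})=\frac12+\frac1{r(r+1)}\sum_{k=1}^r\frac{\sin^2(k\theta/2)}{\sin^2(\theta/2)} .
$$

Moving to radius $R$ changes $\Psi$ by at most $r^{-2}\sum(k-1)w_k=(r+2)(r-1)/(12r^2)<1/4$. Thus $\operatorname{Re}\Psi\gtrsim1+r/(1+rt)^2$. Together with (12) and $|\Psi|\le\min(r,2/t)$, this yields

$$
|\Psi|^{-1}\asymp r^{-1}+t,\qquad|\psi|\asymp\mu,\qquad\operatorname{Re}(1/\Psi)\gtrsim r^{-1}+t^2 .
$$

Let $v(z)=1-\psi(z)$ and $\eta=v/\Psi=1/\Psi-(1-z)$. We have $|v|\le1$ and $t|v|\le2v_1\le4/r$, so $|\eta|\lesssim1/r$. For $rt\le1$ we also have $|v-1|\le rt$ and $|\Psi-\Psi(1)|\le r^2t$. It follows that $|\eta-\eta(1)|\lesssim\mu/r$ on the whole circle, where $\eta(1)=3/(r+2)$.

Define $\chi=\phi/\psi$ and $\chi_0=\phi+\delta\eta(1)$. Then

$$
\chi=\frac{k_{\rm f}-k_{\rm r}/z}{\Psi}=\phi+\Big(k_{\rm f}-\frac{k_{\rm r}}z\Big)\eta=\frac\delta\Psi+k_{\rm r}\Big(2-z-\frac1z\Big)+O(t/r).
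$$

We have $\operatorname{Re}(2-z-1/z)\ge-2r^{-4}$ and $t/r\le r^{-1/2}(r^{-1}+t^2)$. Also $\operatorname{Re}\phi\gtrsim\theta^2$, because $k_{\rm f}R+k_{\rm r}/R<k_{\rm f}+k_{\rm r}$. Hence

$$
|\chi|\asymp r^{-1}+t,\qquad\operatorname{Re}\chi,\ \operatorname{Re}\chi_0\gtrsim r^{-1}+t^2,\qquad|\chi-\chi_0|\lesssim|\psi|/r . \tag{13}
$$

*Step 2: the zeros.* Put $F_1=(s+\psi)(s+\varepsilon\chi)$, so that $F=F_1-\varepsilon s\chi$. Then

$$
\frac{|\varepsilon s\chi|}{|F_1|}\le\frac{\varepsilon|\chi|}{\operatorname{Re}\psi}\Big(1+\frac{|\chi|}{\operatorname{Re}\chi}\Big)\le\frac{2\varepsilon|\chi|^2}{\operatorname{Re}\psi\,\operatorname{Re}\chi}\lesssim\varepsilon . \tag{14}
$$

The last step follows from (12) and (13), treating $rt\le1$ and $rt\ge1$ separately.

Fix $\rho\in(k_{\rm r}/k_{\rm f},1)$. On $|z|=\rho$ we have $\psi=1+O(1/r)$ and $\operatorname{Re}\phi\ge(1-\rho)(k_{\rm f}-k_{\rm r}/\rho)>0$, so (14) holds there too. Fix $\varepsilon$ so that the ratio in (14) is at most $1/2$ on both circles. Then $F$ vanishes on neither circle, and (Z) gives condition (a) of Lemma 2.

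*Step 3: three integrals.* Return to $|z|=R$ and put $F_2=(s+\psi)(s+\varepsilon\chi_0)$. By (13), $|s+\varepsilon\chi|\asymp|s+\varepsilon\chi_0|$, and so $|F_1|\asymp|F_2|$.

Each factor of $F_2$ has the form $s+\gamma-P(z)$, where $P$ is a Laurent polynomial with nonnegative coefficients and $P(R)<\gamma$. Its reciprocal is $\sum_{i\ge0}P^i/(s+\gamma)^{i+1}$. The coefficients of the reciprocal are therefore *dominated* in modulus by their values at $s=0$. Parseval's identity gives

$$
\int\frac{d\theta}{|s+\psi|^2}\lesssim\int\frac{d\theta}{\mu^2}\lesssim1,\qquad
\int\frac{d\theta}{|s+\varepsilon\chi_0|^2}\lesssim\int\frac{d\theta}{(r^{-1}+t)^2}\lesssim r . \tag{15}
$$

We also claim that

$$
\int|s|^2|F_2|^{-2}\,d\theta\lesssim1. \tag{16}
$$

If $rt\le1$, or $|\theta|\ge1$, or $|s|/|\varepsilon\chi_0|\notin[1/2,2]$, then $|s|\lesssim|s+\varepsilon\chi_0|$, and the first integral in (15) applies. For the remaining $\theta$ we have $|s+\psi|\gtrsim1$ and $t\asymp|s|$. Their contribution is at most a constant times

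$$
\int_{-1}^1\frac{|s|^2\,d\theta}{|s|^4+\big(\operatorname{Im}s+\varepsilon(k_{\rm f}R-k_{\rm r}/R)\sin\theta\big)^2}\lesssim1 .
$$

*Step 4: the coefficients.* Call a function *tame* if its $n$th Laurent coefficient is $O(R^{-n})$, uniformly in $r$ and $s$. A function with uniformly bounded $L^1$ norm on $|z|=R$ is tame. From (13), (14), $\varepsilon|\chi|\le|s|+|s+\varepsilon\chi|$ and $|\psi|\le|s+\psi|+|s|$, we get

$$
\Big|\frac1F-\frac1{F_1}\Big|\le\frac{2\varepsilon|s\chi|}{|F_1|^2}\lesssim\frac{|s|^2}{|F_2|^2}+\frac{|s|}{|F_2|\,|s+\psi|},
$$

$$
\Big|\frac1{F_1}-\frac1{F_2}\Big|\lesssim\frac1{r|s+\varepsilon\chi_0|^2}+\frac{|s|}{|F_2|}.
$$

Both differences are tame by (15), (16) and the Cauchy–Schwarz inequality.

At $s=0$ we have $F_1=\varepsilon\phi$. The coefficients of $1/\phi$ are $1/\delta$ for $n\ge0$ and $(k_{\rm r}/k_{\rm f})^{|n|}/\delta$ for $n<0$. So $1/F_2$ is tame at $s=0$, and by domination it is tame for all $s$. Hence $1/F_1$ and $1/F$ are tame.

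Finally, $\Psi\chi=k_{\rm f}-k_{\rm r}/z$ is bounded, which gives

$$
\frac{s\Psi}F=\frac\Psi{s+\psi}-\frac{\varepsilon(k_{\rm f}-k_{\rm r}/z)}{F_1}+O\Big(\frac{|s|^2}{|F_2|^2}\Big).
$$

The coefficients of the first term are dominated by those of $\Psi/\psi=1/(1-z)$. The other two terms are tame. This is condition (b), and Lemma 2 gives $\Gamma_N\le CR^{-N}\le Ce^{2N/r^2}$. ∎

Corollary 2(i) and Theorem 3 together determine the optimal scaling.

**Corollary 3.** *In the setting of Theorem 3, let $\Gamma^*(N,r)$ be the infimum of $\Gamma_N$ over all stable velocity links of length at most $r$ with total gain at most $b$ per agent. For $r\ge r_0$ and $N\ge N_0$,*

$$
\tfrac1{10}\,e^{cN/r^2}\le\Gamma^*(N,r)\le C\,e^{2N/r^2}.
$$

*In particular, $\Gamma^*(N,r)$ stays bounded as $N\to\infty$ if and only if $\liminf r/\sqrt N>0$.*

## VII. Conclusions

The exponential growth caused by asymmetric positional coupling persists far beyond the nearest-neighbour setting of [1]. For identical agents with nonnegative look-ahead weights, it persists exactly up to the threshold $\delta=\pi a^2/2$. For $0<\delta<\pi a^2/2$, a fixed, suitably tuned controller bounds every single-input transfer function uniformly in long strings, whereas symmetric coupling always gives $\Gamma_N\ge N$. When the range and total gain are limited, heterogeneous, rearward or dynamic velocity links cannot improve on the order $N/r^2$ of the exponent that static triangular weights achieve for double integrators.

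We have not settled the case $\delta=\pi a^2/2$ or the best constant in the exponent of Corollary 3. The upper bounds concern one input at a time, and for $M_{\rm r}\ne0$ they are proved only for sufficiently long strings.
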